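# Online PCA with Small Mixtures: The Exact Linear Term of the Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Principal Component Analysis (PCA), the algorithm predicts in each trial with a random $k$-dimensional subspace of $\mathbb R^n$. The optimal algorithms of Nie, Kotłowski and Warmuth (2016) draw it from a mixture of up to $n$ subspaces. A rank argument in the same paper implies that mixtures of fewer than $n/k$ subspaces lead to linear regret.

We determine what can be achieved with mixtures of $N$ subspaces, for every $n$, $k$ and $N$. For positive semi-definite instances with trace at most one, and also for those with largest eigenvalue at most one, we give the exact coefficient of the number of trials in the minimax expected regret. We also give the exact coefficient of the loss budget. For vanilla PCA, the coefficient of the number of trials lies between $1/(6N)$ and $1/N$ whenever $N\le n/4$, even if the parameter matrices have full rank.

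The lower bounds use explicit adversaries. The matching upper bounds, which ignore computation time, combine the convexity theorem for eigenvalues of matrix sums with constructions of tight fusion frames.

**Keywords:** online learning, regret bounds, PCA, loss budget, limited randomness, sums of projections

## 1. Introduction

Online PCA proceeds in trials $t=1,\dots,T$. The algorithm picks a random projection matrix $P_t\in\mathbb R^{n\times n}$ of rank $k$, where $1\le k<n$. It then receives a positive semi-definite instance matrix $X_t$ and is charged the expected compression loss
$$\operatorname{tr}((I-W_t)X_t),\qquad W_t=\mathbb E[P_t].$$
Its regret is its total loss minus that of the best fixed subspace. Instances are *$L_1$-bounded* if their trace is at most one, and *$L_\infty$-bounded* if their largest eigenvalue is at most one. Vanilla PCA, where $X_t=x_tx_t^\top$ with $\|x_t\|\le1$, belongs to the first class.

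Nie et al. (2016) found the minimax regret for both classes up to constant factors. They did so as a function of $T$ and as a function of a *loss budget* $B_L$, which bounds the loss of the best subspace. Their algorithms sample $P_t$ after decomposing the parameter matrix $W_t$ into as many as $n$ projections.

Can the same guarantees be obtained with fewer projections? The concluding section of their paper gives one obstacle: parameter matrices of rank at most $\hat k<n$ force regret $kT/(\hat k+1)$. A mixture of $N$ projections has rank at most $Nk$, so this argument applies when $N<n/k$. It says nothing about the range $n/k\le N<n$.

We settle the question for all $N$. Write $m=n-k$ and $M=\max\{k,m\}$. Call a pair of integers $(a,s)$ *admissible* if $1\le a\le k$, $s\ge1$ and $(N-1)a+s\le m$. Define
$$
\alpha=\max\Big\{0,\ \frac1N-\frac1{k+1},\ \max_{(a,s)\text{ admissible}}g(a,s)\Big\},\qquad g(a,s)=\frac{as}{(Na+s)(k-a+s)}. \tag{1.1}
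$$
There are two exceptions: for $N=k=3$ and $n\in\{5,6\}$, we set $\alpha=1/10$ in place of the value $1/12$ given by (1.1). Next, let $j$ be the largest integer in $\{0,\dots,k\}$ with $(N-1)j<m$, and define
$$
\beta=\max_{a\in\{0,\dots,\min\{k,m\}\}}\frac{a\,(M-(N-1)a)}{M+a},\qquad
\rho=\max\Big\{\frac{k+1}N,\ \frac{Nj+1}{(N-1)j+1}\Big\}. \tag{1.2}
$$

**Theorem 1.1** *Let $1\le k<n$ and $N\ge1$. In each setting below, let $\mathcal R$ be the minimax expected regret over all algorithms. Let $\mathcal R_N$ be the minimax expected regret over algorithms whose parameter matrices are convex combinations of at most $N$ projections of rank $k$.*

*(a) For $T$ trials with $L_1$-bounded instances,* $\ \alpha T\le\mathcal R_N\le\alpha T+\mathcal R$.

*(b) For $T$ trials with $L_\infty$-bounded instances,* $\ \beta T\le\mathcal R_N\le\beta T+\mathcal R$.

*(c) For loss budget $B_L$, any number of trials and either instance class,*
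$$(\rho-1)B_L\le\mathcal R_N\le(\rho-1)B_L+\rho\,\mathcal R.$$

*The lower bounds in (a) and (c) already hold for vanilla PCA.*

In the three settings, $\mathcal R$ is at most $\sqrt{Tkm/n}$, $\sqrt{Tkm}$ and $\sqrt{2kB_L}+k$, respectively (Nie et al., 2016, (3.6) and (3.4)). So $\alpha$, $\beta$ and $\rho-1$ are the exact coefficients of the linear terms.

For example, take $n=1000$ and $k=100$. The rank argument stops at $N=9$. By Theorem 1.1, an algorithm with $N=32$ can still be forced to have regret above $T/50$, and loss more than three times that of the best subspace.

### 1.1 Related Work and Our Contribution

The decomposition into $n$ commuting projections is due to Warmuth and Kuzmin (2008). The closest lower bound that we know is the rank argument above. It gives the exact value of $\alpha$ when $n>Nk$, and no bound otherwise. Our adversaries also penalize an algorithm for the weight it takes away from directions that it should keep with certainty, and this obstruction persists at full rank.

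Later work on reducing the resources of online PCA has concentrated on time and memory (Carmon et al., 2019; Buzaglo et al., 2026). These algorithms use continuous random variables. Our lower bounds apply as soon as their randomness is replaced by a finite seed.

Several ingredients are borrowed.

- Playing every trial against one fixed mixed comparator is the necessity argument of approachability theory (Blackwell, 1956).
- A competitive ratio of order $k/N$ also occurs in paging with $\log_2N$ bits of advice (Böckenhauer et al., 2009).
- Sums of projections that equal a multiple of the identity, called *tight fusion frames*, were studied by Kruglyak et al. (2002) and classified for equal ranks by Casazza et al. (2011). We use an existence theorem and the two complement operations from the latter paper.
- The Horn–Klyachko theory of matrix sums was applied to fusion frames by Massey et al. (2010) and Bownik et al. (2015).

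Our three linear terms vanish exactly when $N>M$. This endpoint concerns exact decompositions into projections, a subject treated by Choi and Wu (1990), and we claim no priority for it. Our contribution is the exact cost of every smaller mixture size. In geometric terms, we solve the approximate Carathéodory problem for the parameter set of PCA exactly, under three error measures.

### 1.2 Outline of the Paper

Section 2 describes the algorithms. Section 3 proves the upper bounds, and Section 4 proves the lower bounds and derives simpler forms of the rates. The longer case analyses are in the appendices.

## 2. The Online Algorithms

Let $\mathcal W_k=\{W:0\preceq W\preceq I,\ \operatorname{tr}W=k\}$, the convex hull of the rank $k$ projections. Let $\mathcal M_N\subseteq\mathcal W_k$ consist of the convex combinations of at most $N$ of them. The projections need not commute. We write $\Pi_S$ for the projection onto a subspace $S$.

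Regret is measured on the worst fixed instance sequence. For any randomized algorithm, $W_t=\mathbb E[P_t]$ is then a function of $X_1,\dots,X_{t-1}$. The algorithm has *mixture size $N$* if this matrix always lies in $\mathcal M_N$. We first observe that unequal mixture weights are never needed.

**Lemma 2.1** *Every matrix in $\mathcal M_N$ is the average of $N$ projections of rank $k$.*

**Proof** Among the representations $\sum_{i=1}^Nt_iP_i$ of the matrix, with zero weights allowed, choose one that minimizes $\sum_it_i^2$. It exists by compactness. Suppose that $t_1\ne t_2$, and put $V=(t_1P_1+t_2P_2)/(t_1+t_2)$.

The principal vectors of the ranges of $P_1$ and $P_2$ are orthonormal bases $(u_l)$ and $(v_l)$ for which the $k$ spaces $\operatorname{span}\{u_l,v_l\}$ are mutually orthogonal. On each of these spaces, $V$ is positive semi-definite with trace one. If the space is a line, $V$ is the projection onto it. Otherwise $V$ has the form $\lambda ee^\top+(1-\lambda)ff^\top$ there, with $e,f$ orthonormal. This is the average of the projections onto $\sqrt\lambda\,e\pm\sqrt{1-\lambda}\,f$.

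Thus $V$ is the average of two rank $k$ projections. Substituting them lowers $\sum_it_i^2$, a contradiction. ∎

Mixture size therefore also measures randomness. An algorithm whose entire random seed takes at most $N$ values has mixture size $N$. Conversely, any algorithm of mixture size $N$ can be run by drawing one uniform index at the start and always predicting with the projection of that index. Its expected loss on each fixed sequence is unchanged.

Our algorithms run an unrestricted algorithm and round each of its parameter matrices to $\mathcal M_N$. The rounded matrix is used only for prediction.

## 3. Upper Bounds on the Regret

For a symmetric matrix $A$, let $\operatorname{tr}(A)_+$ be the sum of its positive eigenvalues.

**Theorem 3.1** *For every $W\in\mathcal W_k$, each of the following conditions is satisfied by some $V\in\mathcal M_N$:*
$$\text{(a)}\ \ W-V\preceq\alpha I,\qquad \text{(b)}\ \ \operatorname{tr}(W-V)_+\le\beta,\qquad \text{(c)}\ \ I-V\preceq\rho\,(I-W).$$

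This gives the upper bounds of Theorem 1.1. Rounding by (a) adds at most $\alpha$ to the loss on an $L_1$-bounded instance, and rounding by (b) adds at most $\beta$ on an $L_\infty$-bounded instance. Rounding by (c) multiplies the loss by at most $\rho$. So if the best subspace has loss $L^*\le B_L$ and the unrestricted algorithm has regret $R$, then the rounded algorithm has regret at most $(\rho-1)B_L+\rho R$.

### 3.1 Reduction to Finitely Many Parameter Matrices

Call a vector *$(a,b)$-realizable* if it lists the eigenvalues of an average of $N$ rank $a$ projections in dimension $a+b$. By taking direct sums, the concatenation of an $(a,b)$-realizable and an $(a',b')$-realizable vector is $(a+a',b+b')$-realizable. We write $x^{[l]}$ for $l$ copies of $x$.

We use the following consequence of the solution of Horn's problem (Klyachko, 1998; Knutson and Tao, 1999). See Fulton (2000) for this statement, including the real case.

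**Theorem 3.2** *Let $\lambda(A)$ be the decreasingly ordered spectrum of $A$. In each dimension, the triples $(\lambda(A),\lambda(A'),\lambda(A+A'))$ with $A,A'$ Hermitian form a convex cone. Real symmetric matrices give the same set of triples.*

**Corollary 3.3** *The decreasingly ordered $(a,b)$-realizable vectors form a convex set. Allowing complex projections does not enlarge this set.*

**Proof** Put $\pi=(1^{[a]},0^{[b]})$. A vector $\sigma_N$ is the ordered spectrum of a sum of $N$ rank $a$ projections if and only if there is a chain $\sigma_1=\pi,\sigma_2,\dots,\sigma_N$ with every $(\sigma_i,\pi,\sigma_{i+1})$ in the cone. For sufficiency, conjugate the two matrices realizing each triple so that the first equals the current partial sum. The set of chains is convex and is the same over both fields. ∎

The ordered spectra of matrices in $\mathcal W_k$ form the section of the simplex $\{1\ge w_1\ge\dots\ge w_n\ge0\}$ by the hyperplane $\sum_iw_i=k$. Each vertex of this section lies on an edge of the simplex. Hence the vertices are $(1^{[k]},0^{[m]})$, which is realizable, and
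$$
w^{a,b}=\Big(1^{[k-a]},\ \big(\tfrac a{a+b}\big)^{[a+b]},\ 0^{[m-b]}\Big),\qquad 1\le a\le k,\quad 1\le b\le m. \tag{3.1}
$$

We choose $V$ with the same eigenvectors as $W$. In terms of their spectra $v$ and $w$, the three conditions of Theorem 3.1 read
$$
\max_i(w_i-v_i)\le\alpha,\qquad \sum_i(w_i-v_i)_+\le\beta,\qquad 1-v_i\le\rho(1-w_i)\ \text{ for all }i. \tag{3.2}
$$
Each condition defines a convex set of pairs $(w,v)$. By Corollary 3.3, *it suffices to find an ordered realizable $v$ for each vertex (3.1).*

### 3.2 Approximating a Multiple of the Identity

Write $r=a+b$. Call $(a,b)$ *flat* if the constant vector $(a/r)^{[r]}$ is $(a,b)$-realizable. Replacing every projection $P$ by $I-P$ shows that flatness is symmetric in $a$ and $b$. A vertex with a flat pair is itself realizable, so only the other pairs need attention.

**Lemma 3.4** *Suppose that $1\le a\le b$ and that $(a,b)$ is not flat. Then $b\ge N$, and the pair has one of three types:*

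- *Type I: $b>(N-1)a$.*
- *Type II: $N\ge3$ and $(N-2)a<b<(N-1)a$.*
- *Type III: $N\ge4$, $(N-3)a<b<(N-2)a$ and $a\ge N$.*

*In types II and III we have $a\ge2$ and $b\ge2N-3$. Moreover, $(a,b)=p\,(a_1,b_1)+q\,(a_2,b_2)$ for positive integers $p,q$ and two flat pairs from one row of Table 3.1.*

| Row | $(a_1,b_1)$ | $(a_2,b_2)$ | $r_1r_2$ |
|---|---|---|---|
| II | $(1,N-2)$ | $(1,N-1)$ | $N(N-1)$ |
| IIIa | $(2,2N-5)$ | $(1,N-2)$ | $(2N-3)(N-1)$ |
| IIIb | $(1,N-3)$ | $(2,2N-5)$ | $(N-2)(2N-3)$ |

Table 3.1: Building blocks, with $r_i=a_i+b_i$. In each row, $a_1b_2-a_2b_1=1$, and $r_1r_2\ge2N$ for the values of $N$ at which the row occurs.

The proof is given in Appendix A. The lemma provides a realizable *standard approximation* of $(a/r)^{[r]}$.

For type I, put $s=b-(N-1)a$. Concatenating $a$ copies of the flat pair $(1,N-1)$ and $s$ zeros gives $((1/N)^{[Na]},0^{[s]})$.

For types II and III, take $((a_1/r_1)^{[pr_1]},(a_2/r_2)^{[qr_2]})$. The determinant identity in Table 3.1 gives
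$$
\frac{a_1}{r_1}-\frac ar=\frac q{r_1r},\qquad \frac ar-\frac{a_2}{r_2}=\frac p{r_2r}. \tag{3.3}
$$
Both differences are less than $1/(r_1r_2)\le1/(2N)$.

If $a>b$, we give $(a,b)$ the type of $(b,a)$ and subtract the entries of the approximation for $(b,a)$ from one. In all cases, the standard approximation of the vertex $w^{a,b}$ replaces its middle block by this vector, in decreasing order.

### 3.3 Proof of Theorem 3.1

Consider a vertex whose pair $(a,b)$ is not flat.

**Part (b).** The vertex and its standard approximation have equal sums. The error is therefore half their $\ell_1$ distance, which does not change when $a$ and $b$ are exchanged. So we may assume that $a\le b$, $a\le\min\{k,m\}$ and $b\le M$. Put
$$h(a,b)=\frac{a(b-(N-1)a)}{a+b}=a-\frac{Na^2}{a+b}.$$
This is nondecreasing in $b$, so $h(a',b)\le\beta$ for all integers $1\le a'\le a$.

For type I, the error is $sa/r=h(a,b)\le\beta$.

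For types II and III, the error is $pq/r$ by (3.3). In each row of Table 3.1, one block has second coordinate at least $N-1$, and the other has second coordinate at least one. Let $a'$ and $a''$ be their respective multiplicities. Then $a'\le a$ and $b-(N-1)a'\ge a''$, so
$$\frac{pq}r\le\frac{a'a''}{a'+b}\le h(a',b)\le\beta.$$

**Part (c).** We again use the standard approximation. Since $\rho\ge1$, only the middle block matters. There we must bound the ratio of the largest $1-v_i$ to $b/r$. Lemma 3.4 gives $M\ge N$, and hence $\rho\ge1+1/N$ by (1.2).

- *Type I, $a\le b$.* Here $a\le j$, and the ratio is $1+a/b\le1+a/((N-1)a+1)\le\rho$.
- *Type I, $a>b$.* The ratio is $r/(Nb)\le(k+1)/N\le\rho$.
- *Types II and III, $a\le b$.* We have $b/r\ge1/2$, and each entry moves by less than $1/(2N)$. The ratio is less than $1+1/N$.
- *Types II and III, $a>b$.* We have $b/r>1/N$, so the ratio is less than $3/2$. Since $a\ge2N-3$, we get $\rho\ge(a+1)/N\ge3/2$ unless $N=3$ and $(a,b)=(3,2)$. In that case the ratio is $5/4$, while $\rho\ge4/3$.

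**Part (a).** The standard approximation is not always good enough here, because the maximum error can be reduced by spreading it over the $k-a$ unit eigenvalues. This is carried out in Appendices B and C. ∎

## 4. Lower Bounds and Optimal Algorithms

Each adversary fixes a matrix $W\in\mathcal W_k$ and then repeatedly chooses an instance on which the algorithm does worse than $W$. The next lemma supplies these instances.

**Lemma 4.1** *Let $V\in\mathcal M_N$.*

*(i) Let $(a,s)$ be admissible, and let $K$ and $L$ be orthogonal subspaces of dimensions $k-a$ and $Na+s$. Then $L$ has an $s$-dimensional subspace $Y$ with $\operatorname{tr}(V(\Pi_K+\Pi_Y))\le k-a$.*

*(ii) Every subspace $L$ of dimension $k+1$ contains a unit vector $x$ with $x^\top(I-V)x\ge1/N$.*

*(iii) If $N=k=3$, then every subspace $L$ of dimension five contains a unit vector $x$ with $x^\top(I-V)x\ge1/2$.*

**Proof** By Lemma 2.1, write $V=\frac1N\sum_iP_i$.

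(i) The range of each $P_i$ meets $K^\perp$ in dimension at least $a$. Choose an $a$-dimensional subspace of each intersection, and let $S$ be their sum. Then $S\perp K$, $\dim S\le Na$ and $\operatorname{tr}(V\Pi_S)\ge a$. Choose $Y\subseteq L\cap S^\perp$ of dimension $s$. The spaces $K,Y,S$ are mutually orthogonal and $\operatorname{tr}V=k$, which gives the claim.

(ii) Take $x\in L\cap\ker P_1$.

(iii) Each $L\cap\ker P_i$ has dimension at least two. Hence there are vectors $x_i\in L\cap\ker P_i$, not all zero, with $x_1+x_2+x_3=0$. If one of them vanishes, then two of the kernels share a unit vector of $L$, and its loss is at least $2/3$. Otherwise the $x_i$ span a space $S$ of dimension at most two with $\operatorname{tr}((I-P_i)\Pi_S)\ge1$ for every $i$. Then $\operatorname{tr}((I-V)\Pi_S)\ge1$, and some unit vector of $S$ has loss at least $1/2$. ∎

The best subspace has no more total loss than any fixed $W\in\mathcal W_k$. Also, $W_t$ is determined by the earlier instances. Each adversary below therefore constructs a fixed sequence and never sees the algorithm's random choices.

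### 4.1 Time Dependent Lower Bounds

For an admissible pair, let
$$W=\Pi_K+\tau\,\Pi_L,\qquad \tau=\frac a{Na+s}, \tag{4.1}$$
with $K,L$ as in Lemma 4.1(i). They exist because $(k-a)+(Na+s)\le n$. Applying the lemma to $W_t$ gives a projection $X_t=\Pi_K+\Pi_Y$ with
$$\operatorname{tr}((W-W_t)X_t)\ge\tau s. \tag{4.2}$$

**$L_1$-bounded instances.** The projection in (4.2) has rank $k-a+s$. Some unit vector $x_t$ in its range therefore satisfies $x_t^\top(W-W_t)x_t\ge g(a,s)$. Playing these vectors forces regret $g(a,s)T$.

Next take $W=\frac k{k+1}\Pi_L$ with $\dim L=k+1$. This matrix loses $1/(k+1)$ on each unit vector of $L$, so Lemma 4.1(ii) forces regret $(\frac1N-\frac1{k+1})T$. In the two exceptional cases, take $W=\frac35\Pi_L$ with $\dim L=5$. Lemma 4.1(iii) then forces regret $(\frac12-\frac25)T=T/10$. Finally, zero instances give regret zero. This proves Theorem 1.1(a).

**$L_\infty$-bounded instances.** Suppose that $\beta>0$, and let $a$ attain the maximum in (1.2). If $k\le m$, put $s=m-(N-1)a$. Then $\tau s=\beta$, and (4.2) forces regret $\beta T$.

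If $k>m$, apply the same construction to $I-W_t$, which is a mixture of $N$ projections of rank $m$. It gives a fixed $W'\in\mathcal W_m$ and projections $X'_t$ with $\operatorname{tr}((W'-(I-W_t))X'_t)\ge\beta$. For $W=I-W'$ and $X_t=I-X'_t$, the left side equals $\operatorname{tr}((W-W_t)X_t)$. This proves Theorem 1.1(b).

### 4.2 Loss Budget Dependent Lower Bounds

Suppose that for a fixed $W$ and $\rho'>0$, the adversary can always find a unit vector with two properties. First, the algorithm loses at least $\rho'$ times as much on it as $W$ does. Second, the algorithm's loss on it is at least a fixed positive constant.

The adversary plays such vectors until the algorithm's total loss is exactly $\rho'B_L$, shortening the last vector if necessary. The loss of $W$ is then at most $B_L$. So the budget is respected, and the regret is at least $(\rho'-1)B_L$.

Lemma 4.1(ii) provides such vectors for $\rho'=(k+1)/N$, with $W=\frac k{k+1}\Pi_L$.

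The other term of $\rho$ equals one if $j=0$, so assume $j\ge1$. Use (4.1) with $(a,s)=(j,1)$, and let the unit vector $y$ span $Y$. By Lemma 4.1(i), the algorithm's loss on $\Pi_K+yy^\top$ is at least one. For any fixed $0<\eta<1$, one of the following therefore holds:

- The algorithm loses at least $1-\eta$ on $y$, where $W$ loses $1-\tau$.
- The algorithm loses at least $\eta/k$ on some unit vector of $K$, where $W$ loses nothing.

Thus we can take $\rho'=(1-\eta)/(1-\tau)$. As $\eta\to0$, this tends to $(Nj+1)/((N-1)j+1)$. The proof of Theorem 1.1 is complete. ∎

### 4.3 Comparison with the Unrestricted Regret

If $n>Nk$, then $(k,1)$ is admissible and $\alpha=g(k,1)=k/(Nk+1)$. Indeed, $g(a,s)\le a/(Na+1)$ and $\frac1N-\frac1{k+1}\le\frac k{Nk+1}$. The rank argument is therefore exact wherever it applies. The order $1/N$ persists well beyond that range.

**Corollary 4.2** *For every $k$ and every $N\le n/4$, we have $1/(6N)\le\alpha\le1/N$. If $k\le n/2$, then the following hold with absolute constants:*

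*(a) For $L_1$-bounded instances, $T\ge k$ and $N\le n/4$,* $\ \mathcal R_N=\Theta(\sqrt{kT}+T/N)$.

*(b) For $L_\infty$-bounded instances and $N\le n/4$,* $\ \mathcal R_N=\Theta(\mathcal R+T\min\{k,n/N\})$.

*(c) For a loss budget $B_L\ge k$ and $N\le m$,*
$$\mathcal R_N=\Theta\Big(\sqrt{kB_L}+\frac{\max\{1,\,k+1-N\}}N\,B_L\Big).$$

**Proof** The bound $\alpha\le1/N$ is immediate. If $k\ge2N-1$, then $\alpha\ge1/(2N)$. Otherwise $m\ge2N$, and $\alpha\ge g(1,N)\ge1/(6N)$.

Now let $k\le n/2$. A positive term $h(a,m)$ in the definition of $\beta$ is at most $a$ and requires $Na<n$. Hence $\beta\le\min\{k,n/N\}$. Conversely, $a=\min\{k,\lfloor m/(2N)\rfloor\}$ gives $\beta\ge a/2$, which has the same order when $N\le n/4$.

For $2\le N\le m$, the second term of $\rho$ lies in $[1+1/N,\,1+2/N]$. For $N=1$ it equals the first term. When $B_L\ge k$ we have $\mathcal R\le3B_L$, so the upper bound in Theorem 1.1(c) is at most $4(\rho-1)B_L+\mathcal R$.

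It remains to use $\mathcal R_N\ge\mathcal R$, together with $\mathcal R=\Theta(\sqrt{kT})$ in (a) and $\mathcal R=\Theta(\sqrt{kB_L})$ in (c). The lower halves of these two estimates are Theorems 5.1 and 5.6 of Nie et al. (2016). ∎

## 5. Conclusion

We have found the exact linear term of the minimax regret for every mixture size. Consider vanilla PCA with $k\le n/2$ and $T,B_L\ge k$. The smallest mixture size that preserves regret $O(\sqrt{kT})$ has order $\min\{n,\sqrt{T/k}\}$. The smallest that preserves regret $O(\sqrt{kB_L})$ has order $\min\{n,\,k+\sqrt{B_L/k}\}$.

For fixed $n$ and $k$, sublinear regret requires $N>\max\{k,n-k\}$. The $n$ projections used by the algorithms of Nie et al. (2016) therefore cannot be reduced even by a factor of two, although the rank argument leaves room for a factor of $k$.

Two questions remain. Our rounding uses Theorem 3.2 only as an existence statement, and we have not bounded its running time. Also, when the linear term is positive, we have only an upper bound on the remainder and do not know its true order.

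## Appendix A. Proof of Lemma 3.4

We use three facts about flat pairs, all found in Casazza et al. (2011). Complex constructions are allowed by Corollary 3.3. Let $\omega=e^{2\pi\mathrm i/N}$.

**(F1)** *The pair $(1,b)$ is flat for $0\le b\le N-1$, and integer multiples of flat pairs are flat.*

For the first claim, average the projections onto the vectors $(\omega^i,\omega^{2i},\dots,\omega^{(b+1)i})$ for $i=1,\dots,N$. For the second, take direct sums.

**(F2)** *If $a\ge1$ and $0\le b\le(N-2)a$, then $(a,b)$ is flat if and only if $(a,(N-2)a-b)$ is flat.*

This is the Naimark complement. Write $P_i=U_iU_i^\top$ with $U_i^\top U_i=I_a$, and let $U=[U_1\cdots U_N]$. The matrices $UU^\top=\sum_iP_i$ and $U^\top U$ have the same nonzero eigenvalues. So $(a,b)$ is flat exactly when there is an $Na\times Na$ projection of rank $r$ whose $N$ diagonal blocks equal $\frac r{Na}I_a$. Subtracting this projection from the identity replaces $r$ by $Na-r$.

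**(F3)** *If $1\le a\le b\le(N-3)a$, then $(a,b)$ is flat.*

When $a$ divides $b$, this is (F1). Otherwise it follows from the existence theorem of Casazza et al. (2011): if $2a<r$ and $N\ge\lceil r/a\rceil+2$, then some $N$ projections of rank $a$ on $\mathbb C^r$ sum to a multiple of the identity.

Now let $1\le a\le b$, and suppose that $(a,b)$ is not flat. If $b>(N-1)a$, then the pair has type I and $b\ge N$. Otherwise (F1) shows that $a$ does not divide $b$, so $2\le a<b$. By (F3), $b>(N-3)a$. This leaves the ranges of types II and III, and $a<b$ forces $N\ge3$ and $N\ge4$ in them, respectively.

In the range of type II, $b\ge2(N-2)+1=2N-3\ge N$.

In the range of type III we use induction on $a+b$. Put $b'=(N-2)a-b$, so that $0<b'<a$. By (F2), the pair $(b',a)$ is not flat, and hence $a\ge N$ by induction. It follows that $b\ge(N-3)N+1\ge2N-3\ge N$.

All pairs in Table 3.1 are flat by (F1), except $(2,2N-5)$, which comes from $(2,1)$ by (F2). The pair $(a,b)$ lies in the cone spanned by one row of the table. That row has determinant one, so $p$ and $q$ are integers. Neither is zero, because $(a,b)$ is not flat. ∎

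## Appendix B. Proof of Theorem 3.1(a)

In this appendix and the next, *error* means $\max_i(w_i-v_i)$. Sorting both vectors does not increase it, so we need not keep $v$ ordered. From (1.1),
$$
\alpha\ge\frac2{N(N+2)}\ \text{ if }k\ge N+1,\qquad \alpha\ge\frac1{2N}\ \text{ if }k\ge2N-1. \tag{B.1}
$$

For $0<\tau\le1/N$ and positive integers $c,s$, define
$$u(c,s)=\Big(\big(1-\tfrac{\tau s}{c+s}\big)^{[c]},\ \big(\tfrac{\tau c}{c+s}\big)^{[s]}\Big).$$
It approximates $(1^{[c]},\tau^{[s]})$ with error $\tau s/(c+s)$.

**Lemma B.1** *The vector $u(c,s)$ is $(c,s)$-realizable if $(c,s)$ is flat. It is also realizable if $c\le N-1$ and $(N-2)c<s<(N-1)c$.*

**Proof** In the first case, $u(c,s)$ is a convex combination of $(1^{[c]},0^{[s]})$ and the constant vector $(c/(c+s))^{[c+s]}$, so Corollary 3.3 applies.

In the second case, put $z=(N-1)c-s$ and $y=N\tau c/(c+s)$. Then $1\le z<c$ and $0<y<1$. Let $F$ consist of $z$ columns of the unitary $c\times c$ Fourier matrix. Thus $F^*F=I_z$, and all diagonal entries of $FF^*$ equal $z/c$. Let $D=\operatorname{diag}(\omega,\dots,\omega^c)$, and for $i=1,\dots,N$ set
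$$Z_i=\sqrt{y/N}\,D^iF,\qquad A_i=\big((1-y)I_c+Z_iZ_i^*\big)^{1/2}.$$

Since $c\le N-1$, the diagonal entries of $D$ are distinct and different from one. Hence $\sum_iZ_i=0$ and $\sum_iZ_iZ_i^*=(yz/c)I_c$. Also, $Z_i^*Z_i=(y/N)I_z$ gives $A_iZ_i=\sqrt{1-y+y/N}\,Z_i$. Stacking the blocks vertically into matrices $A$ and $Z$, we obtain
$$A^*A=\big(N(1-y)+yz/c\big)I_c,\qquad Z^*Z=yI_z,\qquad A^*Z=0.$$

Consider $G=yI_{Nc}+AA^*-ZZ^*$. Its diagonal blocks equal $I_c$. Its eigenvalues are $N-ys/c$ on the range of $A$, zero on the range of $Z$, and $y$ on the remaining $s$ dimensions. So $G=U^*U$ for a matrix $U=[U_1\cdots U_N]$ with $c+s$ rows and $U_i^*U_i=I_c$. The average of the projections $U_iU_i^*$ is $UU^*/N$, and its spectrum is $u(c,s)$. ∎

Now consider a vertex $w^{a,b}$ whose pair is not flat.

**Case 1: type I with $a>b$.** The standard approximation has error
$$\frac1N-\frac br\le\frac1N-\frac1{k+1}\le\alpha.$$

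**Case 2: type II or III.** The values $N=3,4$ are treated in Appendix C, so let $N\ge5$. Every row of Table 3.1 then has $r_1r_2\ge N(N-1)$. The standard approximation thus has error less than $1/(N(N-1))$.

If $k\ge N+1$, this is at most $\alpha$ by (B.1). If $k\le N$, then Lemma 3.4 forces $m\ge2N-3$, and
$$\alpha\ge g(1,N-2)\ge\frac{N-2}{2(N-1)(2N-3)}\ge\frac1{N(N-1)}.$$

**Case 3: type I with $a\le b$.** Put $s=b-(N-1)a$, $c=k-a$ and $\tau=a/(Na+s)<1/N$. The pair $(a,s)$ is admissible.

We keep the zeros of the vertex and cover $Na$ of its middle entries by the realizable block $(1/N)^{[Na]}$. This causes no positive error. It remains to approximate $(1^{[c]},\tau^{[s]})$ by a $(c,s)$-realizable vector.

If $s>(N-1)c$, use $(1^{[c]},0^{[s]})$. In this situation $m>(N-1)k$, so the error is $\tau\le g(k,1)\le\alpha$. We may therefore assume $s\le(N-1)c$, which implies $c\ge1$ and $N\ge2$. Four possibilities remain.

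*(i) Lemma B.1 applies to $(c,s)$.* Use $u(c,s)$. The error is $\tau s/(c+s)=g(a,s)\le\alpha$.

*(ii) $(c,s)$ is not flat, has type I, and $c>s$.* Use $u((N-1)s,s)$, which is realizable by (F1) and Lemma B.1, and leave the other unit entries unchanged. The error is $\tau/N<1/N^2$. Since $k\ge c+1\ge N+1$, this is at most $\alpha$ by (B.1).

*(iii) $(c,s)$ is not flat, has type II or III, and $c>s$.* Here $s\ge2$ and $c\ge2N-3$. Use $u(s,s)$ and leave the other unit entries unchanged. The error is $\tau/2<1/(2N)$, which suffices if $k\ge2N-1$. Otherwise $k=2N-2$ and $a=1$, and
$$\frac\tau2\le\frac1{2(N+2)}\le\frac1N-\frac1{2N-1}\le\alpha.$$

*(iv) $c\le s$, and Lemma B.1 does not apply.* Then $(c,s)$ is not flat, has type II or III, and satisfies $c\ge N$. We claim that $s\ge(N-1)(N-2)$.

This is clear for type II. For type III we have $s\ge(N-3)c+1$, so the only possible exception is $(c,s)=(N,N^2-3N+1)$. By (F2), that pair is flat if $(N-1,N)$ is. The latter is flat by Lemma 3.4, because $N\le(N-1)^2$ and $N<2N-3$ for $N\ge4$. The claim follows.

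Distribute the $s$ entries equal to $\tau$ among the $c$ unit entries, giving each at most $N-1$. Approximate a unit entry together with its $l\ge1$ assigned entries by $u(1,l)$, and keep any unit entry that received none. The error is at most $\tau(N-1)/N$.

Since $k\ge a+N$, we have $\alpha\ge\frac{a+1}{N(a+N+1)}$. So it suffices to show that
$$(a+1)(Na+s)-a(N-1)(a+N+1)\ge0.$$
The left side increases with $s$. At $s=(N-1)(N-2)$ it equals $(a-N+1)(a-N+2)$, which is a product of consecutive integers and hence nonnegative. ∎

## Appendix C. Case 2 When the Mixture Size Is Three or Four

We bound the error of the standard approximation for non-flat pairs $(a,b)$ of types II and III. Recall that it is less than $1/(r_1r_2)$.

**$N=4$.** The three rows of Table 3.1 have $r_1r_2=12$, $15$ and $10$. If $k\ge6$, then $\alpha\ge3/28>1/10$ and we are done. So let $k\le5$.

Row IIIb cannot occur. It would require $\{a,b\}$ to be $\{4,5\}$, $\{5,6\}$ or $\{5,7\}$. By (F2), these reduce to $\{3,4\}$, $\{4,5\}$ and $\{3,5\}$, respectively. The pairs $(3,4)$ and $(3,5)$ are flat because they have none of the types in Lemma 3.4. Hence all three candidates are flat.

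If $k=5$, then $\alpha\ge1/12$, which covers the other two rows. If $k\le4$, then $b\ge5$ and $\alpha\ge g(1,2)\ge1/15$. This covers row IIIa. In row II we have $b\ge2a+1$, and the error is
$$\frac ar-\frac14\le\frac4{13}-\frac14<\frac1{15}.$$

**$N=3$.** Only type II occurs, and the error is less than $1/6$. By (B.1), we may assume $k\le4$. The remaining pairs and their errors are:

| $(a,b)$ | $(2,3)$ | $(3,2)$ | $(3,4)$ | $(3,5)$ | $(4,3)$ | $(4,5)$ | $(4,6)$ | $(4,7)$ |
|---|---|---|---|---|---|---|---|---|
| Error | $1/15$ | $1/10$ | $2/21$ | $1/24$ | $1/14$ | $1/9$ | $1/15$ | $1/33$ |

If $k=4$, then $\alpha\ge2/15$, which covers every entry. Suppose that $k\le3$. For the pair $(2,3)$ we have $m\ge3$ and $\alpha\ge g(1,1)\ge1/12$.

The other possible pairs have $a=k=3$ and error at most $1/10$. If $m\ge4$, then $\alpha\ge g(1,2)=1/10$. If $m\in\{2,3\}$, we are in one of the two exceptional cases, where $\alpha=1/10$ by definition. ∎
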